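# The Minimax Rate for Regression from Gaussian Nadaraya–Watson Pseudo-Labels on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Lee improve a Nadaraya–Watson estimator, fitted to $n$ labelled points in dimension $d$, by using its predictions at the target point and at $k$ unlabelled points. Their error reaches $n^{-4/(d+8)}$ when $k\asymp n^{(d+6)/(d+8)}$. We determine how well any measurable function of these predictions can do. We assume periodic covariates, the Gaussian kernel, Gaussian errors, exact pseudo-labels, a $C^4$ regression function and a positive $C^3$ design density. Both $k$ and $nh^d$, where $h$ is the bandwidth, grow at least polynomially in $n$. Up to a logarithmic factor, the pointwise minimax error at the best bandwidth is

$$n^{-4/(d+8)}+\min\big\{n^{-2/(d+4)}k^{-2d/\{(d+4)(d+6)\}},\ k^{-4/d}\big\}.$$

Thus $k\asymp n^{d/(d+8)}$ suffices, and no smaller power of $n$ does. The rate of Wang and Lee is optimal for very small $k$ and polynomially suboptimal over an intermediate range. The improvement arises because the predictions of an oversmoothed estimator determine the low frequencies of its numerator and denominator separately. This construction extends to every Hölder exponent and to rough design densities bounded above and below. We do not claim that it is computationally efficient.

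**Keywords:** blind deconvolution; kernel regression; minimax lower bound; pseudo-labelling; semi-supervised learning.

## 1 Introduction

Pseudo-labelling treats the predictions of a fitted model at unlabelled points as new responses (Lee, 2013). Wasserman and Lafferty (2007) show that the value of unlabelled points in regression depends on assumptions linking the regression function to the design. A different question arises when the fitted model can be evaluated but its training data are unavailable: how much of the information in those data survives in the predictions?

Several authors show that predictions can be improved after the fact. Dang et al. (2026) mix a ridge estimator with a second one trained on its pseudo-labels. Wu et al. (2026) obtain a faster rate from pseudo-labels in random feature regression. For kernel smoothers, boosting reduces bias by smoothing repeatedly on the labelled design (Di Marzio and Taylor, 2008; Park et al., 2009).

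Predictions can also reveal training data (Tramèr et al., 2016). Barzilai et al. (2025) prove that, for a broad class of kernels, more than $n(d+2)$ exact evaluations identify the $n$ centres of a kernel expansion. Our problem involves a ratio of two expansions and far fewer than $n$ evaluations. It resembles two-channel blind deconvolution, and we borrow the cross-relation of Xu et al. (1995). See Li et al. (2015) for stability results in blind deconvolution with generic bases.

Our starting point is the work of Wang and Lee. They fit the Nadaraya–Watson (NW) estimator $\hat m$ with bandwidth $h$. They then smooth its pseudo-labels with bandwidth $g$ to obtain $\hat r$, and estimate $m(x)$ by

$$\hat y_c(x)=\hat m(x)+(h/g)^2\{\hat m(x)-\hat r(x)\}.$$

Their error is of order

$$\omega=n^{-2/(d+4)}k^{-2d/\{(d+4)(d+6)\}}$$

until $k\asymp n^{(d+6)/(d+8)}$, and of order $n^{-4/(d+8)}$ thereafter. With the labelled data in hand, local polynomials attain the latter rate without unlabelled points. We therefore ask what can be achieved from the inputs of $\hat y_c$ alone.

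Theorem 6 answers this question for the Gaussian kernel on the torus, under the assumptions listed in the abstract. Put $k\asymp n^\kappa$ and $\kappa_1=d(d+6)/(d^2+20d+48)$.

| Range of $\kappa>0$ | Wang and Lee | Minimax rate |
|---|---|---|
| $\kappa<\kappa_1$ | $\omega$ | $\omega$ |
| $\kappa_1\le\kappa<d/(d+8)$ | $\omega$ | $k^{-4/d}$, up to logarithms |
| $d/(d+8)\le\kappa<(d+6)/(d+8)$ | $\omega$ | $n^{-4/(d+8)}$ |
| $\kappa\ge(d+6)/(d+8)$ | $n^{-4/(d+8)}$ | $n^{-4/(d+8)}$ |

For $d=1$, the unlabelled sample needed for the rate $n^{-4/9}$ falls from $n^{7/9}$ to $n^{1/9}$. We know of no earlier improvement of their rate from these inputs, nor of a published matching lower bound.

Section 2 constructs the new estimator and states the minimax theorem. It also shows that, for the Fejér kernel, $O(\log n)$ digits per pseudo-label suffice at a logarithmic cost in $k$. Wang and Lee use compactly supported kernels on $\mathbb R^d$, so Section 3 gives two improvements with such kernels. The lower bound is proved in the Appendix.

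## 2 Methodology

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $|\cdot|$ for the maximum norm, or the corresponding distance on $\mathbb T^d$, and $\|\cdot\|$ for the Euclidean norm. Put $e_\ell(z)=\exp(2\pi i\,\ell\cdot z)$. Let $\mathcal T_D$ be the space of real trigonometric polynomials with frequencies $|\ell|\le D$. Constants, including exponents written $O(1)$, depend only on the fixed quantities in the assumptions. Throughout, $n$ is large.

### 2.1 Supervised estimator

Let $y_i=m(x_i)+\epsilon_i$ for $i\le n$. The $x_i$ are i.i.d. with density $p$ on $\mathbb T^d$, and the unlabelled points $u_1,\dots,u_k$ are i.i.d. with density $q$. For a kernel $W$, the NW estimator is

$$\hat m(u)=\frac{\sum_i y_iW(u-x_i)}{\sum_iW(u-x_i)}.$$

Unless stated otherwise, the kernel is the periodised Gaussian density with bandwidth $h$,

$$\theta_h=\sum_{\ell\in\mathbb Z^d}e^{-2\pi^2h^2\|\ell\|^2}e_\ell .$$

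Fix $B\ge2$, $\sigma>0$, $\beta>0$ and $0<\eta\le1/(d+9)$. We use the following assumptions.

**(B1)** The errors are i.i.d. $N(0,\sigma^2)$. The errors and the two covariate samples are independent, and $k\ge n^\eta$.

**(B2)** $1/B\le p\le B$, $q\le B$ and $|m|\le B$. On a fixed neighbourhood of $x$, the $\beta$-Hölder norm of $m$ is at most $B$.

**(B3)** $q=p\ge1/B$. All partial derivatives of $m$ of orders $0$ to $4$, and of $p$ of orders $0$ to $3$, are continuous and bounded by $B$.

Assumption (B3) supplies the smoothness needed for the fourth-order expansions of Wang and Lee. It implies (B2) with $\beta=4$ and a larger $B$.

**Lemma 1** *Let $t_1,\dots,t_N$ be i.i.d. with density $q\le B$, and put $\Delta=(2D+1)^d$.*

*(i) If $q\ge1/B$, then with probability at least $1-\Delta e^{-N/(8B\Delta)}$, every $f\in\mathcal T_D$ satisfies $N^{-1}\sum_jf(t_j)^2\ge\|f\|_2^2/(2B)$.*

*(ii) If $N\ge C\Delta$, then with probability at least $1-e^{-cN}$, every $f\in\mathcal T_D$ satisfies $\|f\|_\infty\le e^{CD}\max_j|f(t_j)|$.*

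**Proof** Part (i) is the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It applies because the vector of orthonormal trigonometric basis functions has squared length $\Delta$ at every point.

For (ii), the Turán–Nazarov inequality (Nazarov, 1993) states that, when $d=1$,

$$\|f\|_\infty\le(C/\mathrm{Leb}(S))^{2D}\sup_S|f|$$

for every measurable $S$ of positive measure. Start at a maximiser of $|f|$ and apply this to one coordinate at a time, discarding a set of measure at most $1/(2dB)$ at each step. It follows that $\{|f|\ge e^{-CD}\|f\|_\infty\}$ has $q$-probability at least $1/2$.

These sets have the form $\{f^2-s\ge0\}$ with $f^2-s\in\mathcal T_{2D}$, so their VC dimension is at most $C\Delta$. The expected uniform deviation of their empirical probabilities is at most $C(\Delta/N)^{1/2}$ (Vershynin, 2018, Theorem 8.3.23). By McDiarmid's inequality, with the stated probability each set contains a sample point. ■

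### 2.2 Self-supervised estimator

The quantities to be recovered are the empirical Fourier coefficients

$$\mu_\ell=n^{-1}\sum_iy_ie_{-\ell}(x_i),\qquad \nu_\ell=n^{-1}\sum_ie_{-\ell}(x_i).$$

Let $W=\sum_{|\ell|\le D}w_\ell e_\ell$, where $D^d\le Cn^{d/(2\beta+d)}$ and

$$w_0=1,\quad 0\le w_\ell=w_{-\ell}\le1,\quad w_\ell\ge e^{-2\pi^2}\ \text{ if }\|\ell\|=1,\quad W\ge-n^{-2}.\tag{1}$$

For any dataset of size $n$ and $z=t+iv\in\mathbb C^d$, define

$$A(z)=\sum_{|\ell|\le D} w_\ell\mu_\ell e_\ell(z),\quad P(z)=\sum_{|\ell|\le D} w_\ell\nu_\ell e_\ell(z),\quad E(v)=\max_{|\ell|\le D}w_\ell e^{2\pi\ell\cdot v}\ge1.$$

Thus $A/P$ is the NW estimator with kernel $W$. The function $\log E$ is even and $Cn$-Lipschitz. If $\max_i|y_i|\le n$, then

$$|A|+|P|+\|\nabla A\|+\|\nabla P\|\le Cn^3E(v).\tag{2}$$

Fix $1\le\Lambda\le n$ and a set $\mathcal V\subset[-\Lambda/2,\Lambda/2]$ that contains $0$ and has at most $n$ elements. Put

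$$\mathcal G=\{j/(2D+1)+iv:\ 0\le j\le2D,\ v\in\mathcal V\}.$$

A *strip* is a subset of $\mathbb C^d$ in which one coordinate ranges over $\{|\mathrm{Im}|\le\Lambda\}$ and the others are fixed in $\mathcal G$. There are $n^{O(1)}$ strips. Call a dataset *$b$-regular* if $\max_i|y_i|\le n$ and

$$|A(z)|+|P(z)|\ge n^{-b}E(v)\quad\text{on every strip.}$$

**Lemma 2** *Under (B1), (B2) and (1), there is a constant $b$ such that the labelled dataset is $b$-regular with probability at least $1-n^{-2}$.*

**Proof** Exponents $O(1)$ in this proof do not depend on $b$. Let $\Omega$ be the event in Lemma 1(i) for the $x_i$. Both $\Omega$ and $\{\max|y_i|\le n\}$ fail with probability smaller than any power of $1/n$.

On $\Omega$, for every real $t$, some $W(t-x_i)^2$ is at least $1/(2B)$. Since $W\ge-n^{-2}$, we get $P(t)\ge c/n$. By (2), $|P(z)|\ge cE(v)/n$ whenever $|v|\le n^{-5}$.

Now fix $z$ with $|v|\ge n^{-5}$, and put $f(s)=W(z-s)/E(v)$. For any complex $\zeta$ of modulus one, the Fourier coefficient of $\mathrm{Re}(\zeta f)$ at $-\ell$ has modulus at least

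$$w_\ell|\sinh(2\pi\ell\cdot v)|/E(v).$$

If $E(v)\ge2$, this is at least $3/8$ for the frequency attaining $E(v)$. Otherwise it is at least $c|v|$ for some unit vector $\ell$. So $\mathrm{Re}(\zeta f)$ has a coefficient of modulus at least $cn^{-5}$ at a nonzero frequency.

Given a design in $\Omega$, the variable $A(z)/E(v)=n^{-1}\sum y_if(x_i)$ is therefore a planar Gaussian with variance at least $n^{-O(1)}$ in every direction. Hence, for $\varepsilon>0$,

$$\Pr\{|A(z)|\le\varepsilon E(v)\mid x_1,\dots,x_n\}\le n^{O(1)}\varepsilon^2.\tag{3}$$

Also, some partial derivative of $\mathrm{Re}f$ has supremum norm at least $cn^{-5}$. Bernstein's derivative bound for $\mathcal T_D$ shows that it keeps half its maximal modulus on a cube of side $c/D$. This cube contains some $x_i$, except with probability $e^{-cn/D^d}$. Condition on the first such index and on all other design points. Then $x_i$ has density at most $CD^d$ on the cube. Integrating along the coordinate in question gives

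$$\Pr\{|P(z)|\le\varepsilon E(v)\}\le n^{O(1)}\varepsilon+e^{-cn/D^d}.\tag{4}$$

Take $\varepsilon=2n^{-b}$. By (2), $(|A|+|P|)/E$ is $n^{O(1)}$-Lipschitz. Each strip is periodic and has real dimension two. So a failure of regularity at $|v|\ge n^{-5}$ forces $|A|+|P|\le\varepsilon E$ at one of $n^{O(1)}\varepsilon^{-2}$ fixed points with $|v|\ge n^{-5}$. By (3) and (4), this happens on $\Omega$ with probability at most $n^{O(1)}\varepsilon$. Choose $b$ large. ■

The next lemma is deterministic. Its proof uses a smooth, almost holomorphic quotient, a device familiar from the corona problem (Hörmander, 1967).

**Lemma 3** *For each $b$ there is $C_1$ with the following property. Let $\Lambda\ge C_1\log n$, and take two $b$-regular datasets, the second marked by tildes. Suppose that $H=A\tilde P-\tilde AP$ satisfies $|H|\le n^{-C_1}E^2$ on every strip. Then, for $|\ell|\le D$ and $v\in\mathcal V^d$,*

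$$w_\ell e^{-2\pi\ell\cdot v}\big(|\tilde\mu_\ell-\mu_\ell|+|\tilde\nu_\ell-\nu_\ell|\big)\le n^{-3}E(v).$$

**Proof** Here exponents $O(1)$ may depend on $b$ but not on $C_1$. Put $Z=(A,P)$ and $\tilde Z=(\tilde A,\tilde P)$. With the Hermitian product on $\mathbb C^2$, set

$$\phi=\langle\tilde Z,Z\rangle/\|Z\|^2,\qquad \rho=\tilde Z-\phi Z.$$

Lagrange's identity gives $\|\rho\|=|H|/\|Z\|\le n^{O(1)-C_1}E$. By regularity and (2), on every strip

$$n^{-O(1)}\le|\phi|\le n^{O(1)},\qquad\|\nabla\phi\|\le n^{O(1)}.$$

Fix a strip, and now let $z=t+iv$ denote its free coordinate. Since $Z$ and $\tilde Z$ are holomorphic,

$$\bar\partial\phi=\langle\rho,Z'\rangle/\|Z\|^2.$$

Write $\log\phi=2\pi iJz+\psi$, where $J$ is an integer and $\psi$ has period one in $t$. Then $|\bar\partial\psi|\le\varepsilon$ with $\varepsilon=n^{O(1)-C_1}$. The Fourier coefficients $\psi_j(v)$ of $\psi(\cdot+iv)$ consequently satisfy

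$$|\psi_j'(v)+2\pi j\psi_j(v)|\le2\varepsilon.\tag{5}$$

In particular $|\psi_0(v)-\psi_0(0)|\le2\Lambda\varepsilon$. The average of $\log|\phi|$ over $t$ equals $-2\pi Jv+\mathrm{Re}\,\psi_0(v)$, and it is $O(\log n)$ for all $|v|\le\Lambda$. For large $C_1$ this forces $J=0$.

For $j\ne0$, the gradient bound gives $|\psi_j|\le n^{O(1)}$. Integrate (5) from $v=-\Lambda$ if $j>0$, and from $v=\Lambda$ if $j<0$. For $|v|\le\Lambda/2$ we obtain

$$|\psi_j(v)|\le n^{O(1)}e^{-\pi|j|\Lambda}+\varepsilon/|j|.$$

Thus $\|\psi(\cdot+iv)-\psi_0(0)\|_2\le n^{O(1)-C_1}$. Periodic functions satisfy $\|f\|_\infty^2\le\|f\|_2^2+2\|f\|_2\|f'\|_2$. Hence $\phi$ oscillates by at most $n^{O(1)-C_1/2}$ on the middle half of the strip.

Any point of $\mathcal G^d$ is joined to $0$ through the middle halves of $d$ strips. Therefore

$$\|\tilde Z-\phi(0)Z\|\le n^{O(1)-C_1/2}E\quad\text{on }\mathcal G^d.$$

Fix $v\in\mathcal V^d$. Discrete Fourier inversion in the real parts yields

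$$w_\ell e^{-2\pi\ell\cdot v}\|(\tilde\mu_\ell,\tilde\nu_\ell)-\phi(0)(\mu_\ell,\nu_\ell)\|\le n^{O(1)-C_1/2}E(v).$$

Take $\ell=v=0$ and use $\nu_0=\tilde\nu_0=1$ to get $|\phi(0)-1|\le n^{O(1)-C_1/2}$. Since $|\mu_\ell|\le n$ and $|\nu_\ell|\le1$, the claim follows for large $C_1$. ■

**Theorem 4** *Assume (B1) and (B2). There are constants $c_0,C_0>0$ such that the conclusions below hold in each of two cases.*

*(a) $L=\lfloor c_0\min\{k^{1/d},n^{1/(2\beta+d)}\}\rfloor$. The kernel is $\theta_h$ with $C_0L^{-1}\log n\le h^2\le1$, and the pseudo-labels are exact.*

*(b) $q\ge1/B$ and $L=\lfloor c_0\min\{(k/\log n)^{1/d},n^{1/(2\beta+d)}\}\rfloor$. The kernel is the Fejér kernel, with coefficients $\prod_a(1-|\ell_a|/(2L+1))_+$. The pseudo-labels may have arbitrary errors of size at most $n^{-C_0}$.*

*Then a measurable function of the $k$ pseudo-labelled points recovers all $\mu_\ell,\nu_\ell$ with $|\ell|\le L$ to within $Cn^{-3}$, with probability $1-O(n^{-2})$. Moreover, an estimator of $m(x)$ based on these points has root mean squared error at most $CL^{-\beta}$.*

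In case (a) the error is $O(k^{-\beta/d}+n^{-\beta/(2\beta+d)})$. The unlabelled density $q$ may vanish near $x$, and $p$ need not be continuous.

**Proof** *Step 1: reconstruction.* In case (a), let $W$ be the truncation of $\theta_h$ to $|\ell|\le D$, and set

$$D=32dL,\quad\Lambda=4\pi h^2L,\quad\mathcal V=\{2\pi h^2j:j\in\mathbb Z,\ |j|\le L\},\quad\tau=n^3e^{-\pi^2h^2D^2}.$$

Then $\|\theta_h-W\|_\infty\le ne^{-\pi^2h^2D^2}$. In case (b), let $W$ be the Fejér kernel, and set

$$D=2L,\quad\Lambda=C_1\log n,\quad\mathcal V=\{0\},\quad\tau=n^{1-C_0}.$$

In both cases (1) holds, and $\Lambda\ge C_1\log n$ when $C_0$ is large.

Let $F_j$ be the observed pseudo-labels. Call a dataset *compatible* if it is $b$-regular and

$$|\tilde A(u_j)-F_j\tilde P(u_j)|\le\tau\qquad(1\le j\le k).$$

The true dataset is compatible whenever it is $b$-regular. Choose the lexicographically smallest compatible dataset in $([0,1]^d\times[-n,n])^n$, if one exists. This choice is Borel because the conditions are closed and the space is compact.

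Suppose that the true dataset is regular. Since $|P|,|\tilde P|\le n$ on $\mathbb T^d$, the polynomial $H\in\mathcal T_{2D}$ satisfies $|H(u_j)|\le2n\tau$ for every $j$. For small $c_0$, Lemma 1 applies to $\mathcal T_{2D}$ and the $u_j$, with failure probability $O(n^{-2})$.

In case (a), Lemma 1(ii) gives $\|H\|_\infty\le2n\tau e^{CD}$. Summing the Fourier series shows that, on every strip,

$$|H|\le n^{O(1)}\exp(CD+4\pi dD\Lambda-\pi^2h^2D^2)\le n^{O(1)}e^{-\pi^2h^2D^2/4}\le n^{-C_1}.$$

Here we used $4\pi dD\Lambda=\pi^2h^2D^2/2$, $h^2D\ge\log n$ and $D\to\infty$. For $|\ell|\le L$, apply Lemma 3 at $v=-2\pi h^2\ell$. At this point $w_\ell e^{-2\pi\ell\cdot v}=E(v)$, so the coefficients are recovered to within $n^{-3}$.

In case (b), Lemma 1(i) gives $\|H\|_\infty\le n^{O(1)}\tau$. Also $E(v)\ge(D+1)^{-d}\exp(2\pi D\sum_a|v_a|)$. Hence $|H|\le n^{O(1)}\tau E^2\le n^{-C_1}E^2$ for large $C_0$. Apply Lemma 3 at $v=0$, and note that $w_\ell\ge2^{-d}$ for $|\ell|\le L$.

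*Step 2: estimation.* Fix an integer $r>2\beta+d$ and put $M=\lfloor L/r\rfloor$. Define

$$J(t)=M^d\prod_a\Big(\frac{\sin\pi Mt_a}{M\sin\pi t_a}\Big)^{2r}\le CM^d(1+M|t|)^{-2r}.$$

Let $\varphi(t)$ list the monomials of degree less than $\beta$ in $(M\sin2\pi t_a)_{a\le d}$, starting with $1$. Set

$$G=n^{-1}\sum_i(J\varphi\varphi^T)(x_i-x),\qquad\gamma=n^{-1}\sum_iy_i(J\varphi)(x_i-x).$$

The entries of $J\varphi\varphi^T$ belong to $\mathcal T_L$, have supremum norm $O(M^d)$, and have integral norm $O(1)$. So the reconstructed dataset gives $\tilde G,\tilde\gamma$ within $O(n^{-1})$ of $G,\gamma$.

Rescaling the region $|t|\le1/(2M)$ shows that $\mathbf EG\succeq cI$. Bernstein's tail bound gives $G\succeq cI/2$, except with probability $Ce^{-cn/M^d}$.

Taylor expansion in the coordinates $\sin2\pi t_a$ provides a bounded vector $\xi$, with first entry $m(x)$, such that

$$|m(x+t)-\xi^T\varphi(t)|\le C|t|^\beta\quad\text{for all }t.$$

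Away from $t=0$ this uses only boundedness. Bounding the mean and variance of $\gamma-G\xi$ gives

$$\mathbf E\|\gamma-G\xi\|^2\le C(M^{-2\beta}+M^d/n)\le CL^{-2\beta}.$$

Estimate $m(x)$ by the first entry of $\tilde G^{-1}\tilde\gamma$, clipped to $[-B,B]$, and by zero if this is undefined. The identity $\tilde G^{-1}\tilde\gamma-\xi=\tilde G^{-1}(\tilde\gamma-\tilde G\xi)$ completes the proof. ■

### 2.3 Hybrid estimator

For small $k$ we use the estimator of Wang and Lee. The following is their rate, in the uniform form that we need.

**Proposition 5** *Assume (B1), (B3) and $k\le n^{(d+6)/(d+8)}$. Use Gaussian kernels with $g=k^{-1/(d+6)}$ and $h=n^{-1/(d+4)}k^{4/\{(d+4)(d+6)\}}$. Then $\hat y_c(x)$ has root mean squared error at most $C\omega$.*

**Proof** We have $h\le g$ and $h^2g^2=(nh^d)^{-1/2}=\omega$. Put

$$S_tf=\frac{\theta_t*(fp)}{\theta_t*p},\qquad \mathcal Lm=\tfrac12\nabla^2m+\frac{\nabla m\cdot\nabla p}{p},$$

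where $\nabla^2$ is the Laplacian. Taylor expansion gives, uniformly,

$$S_tm=m+t^2\mathcal Lm+O(t^4),\qquad S_t\mathcal Lm=\mathcal Lm+O(t^2).$$

The first expansion needs only three derivatives of $p$, because $p(s)$ is multiplied by $m(s)-m(u)$, which vanishes at $s=u$. With $F=S_hm$ we obtain

$$F+(h/g)^2(F-S_gF)=m+O(h^2g^2).$$

The difference $\hat m(u)-F(u)$ is a centred average of variance $O(1/(nh^d))$, divided by a density estimate. The latter exceeds $1/(2B)$ except with probability $e^{-cnh^d}$. Given any design, $\hat m(u)$ has bounded second moment. So $\sup_u\mathbf E\{\hat m(u)-F(u)\}^2\le C\omega^2$.

The weights in $\hat r$ form a probability vector independent of the labelled data. Replacing $\hat m$ by $F$ in $\hat r$ therefore costs $O(\omega)$. Finally, $|F(u)-S_gF(x)|\le C(|u-x|+g^2)$. The same ratio argument shows that the NW smooth of the values $F(u_j)$ differs from $S_gF(x)$ by $O(g(kg^d)^{-1/2})=O(g^4)$ in root mean square. Multiplying by $(h/g)^2$ gives $O(\omega)$. ■

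### 2.4 Minimax rate

Put $u_0=x$. Let $\mathcal O_h=(u_j,\hat m(u_j))_{j=0}^k$ be the exact observations obtained with kernel $\theta_h$. Define

$$R(n,k)=\inf_{h:\ n^\eta\le nh^d\le n}\ \inf_T\ \sup_{(m,p)}\big[\mathbf E\{T(\mathcal O_h)-m(x)\}^2\big]^{1/2}.$$

Here $h$ is deterministic, $T$ is any measurable function, and $(m,p)$ ranges over (B3).

**Theorem 6** *Under (B1),*

$$c\Big[n^{-4/(d+8)}+\min\Big\{\omega,\frac{k^{-4/d}}{\log^{40}n}\Big\}\Big]\le R(n,k)\le C\Big[n^{-4/(d+8)}+\min\{\omega,k^{-4/d}\}\Big].$$

**Proof** The upper bound follows from Theorem 4(a) with $\beta=4$ and from Proposition 5. When $k>n^{(d+6)/(d+8)}$, Theorem 4 alone suffices. The lower bound is proved in Appendix A. ■

The terms $\omega$ and $k^{-4/d}$ coincide at $k=n^{\kappa_1}$, which gives the table in Section 1.

## 3 Examples with Compactly Supported Kernels

### 3.1 A fixed kernel on the cube

Let the covariates lie in $[0,1]^d\subset\mathbb R^d$, let $x$ be an interior point, and assume (B1) and (B2) there. The kernel $K=2^{-d}\theta_1\mathbf 1_{[-1,1]^d}$ is a bounded, symmetric, compactly supported density, as Wang and Lee require. With bandwidth $1$, its NW estimator coincides on the cube with the periodic one. Theorem 4(a) therefore gives error $O(k^{-\beta/d}+n^{-\beta/(2\beta+d)})$, with no periodicity assumption on $m$ or $p$.

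### 3.2 The triangular kernel on the line

The bandwidth in the preceding example does not tend to zero. The next example meets that requirement too, and it improves the threshold $n^{7/9}=n^{21/27}$.

**Proposition 7** *Let $d=1$, $K(t)=(1-|t|)_+$ and $h=n^{-1/9}$. Assume (B1) and $q=p$, with $m\in C^4$ and $p\in C^3$ near $x$, and $p(x)>0$. If $k/n^{19/27}\to\infty$, then some function of the exact observations $(u_j,\hat m(u_j))_{j=0}^k$ estimates $m(x)$ with error $O_p(n^{-4/9})$.*

**Proof** We may assume $k\le n$. Put $\varepsilon=n^{19/27}/k$. Divide $[x-2h,x-h]$ and $[x+h,x+2h]$ into cells of length comparable to $\varepsilon/n$. In each interval, the expected number of cells holding at least three unlabelled points is of order

$$(nh/\varepsilon)(k\varepsilon/n)^3=1/\varepsilon\to\infty.$$

These occupancy events are negatively correlated. So, with probability tending to one, each interval contains such a cell. Choose one in each, using only the $u_j$.

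With probability $1-O(\varepsilon)$, neither cell contains a breakpoint $x_i$ or $x_i\pm h$. On each cell the numerator of $\hat m$ and the density estimate $\hat p$ are then linear. Their ratio is almost surely nonconstant, provided the window contains design points on both sides, which holds with probability tending to one. Three values determine a nonconstant ratio of linear functions, including its denominator up to a scalar. We thus know $\hat p'/\hat p$ at the midpoint of each cell.

At these midpoints,

$$\hat p'/\hat p=p'/p+O_p\big(h^2+(nh^3)^{-1/2}\big)=p'/p+O_p(h^2).$$

Linear interpolation estimates $p'(x)/p(x)$ to within $O_p(h^2)$.

Next choose an unlabelled point in each of the intervals $[x+jh,x+(j+\frac12)h]$, $j=\pm1,\pm2$. At these points and at $x$, we have $\hat m=m+h^2\mathcal Lm/6+O_p(h^4)$. Within distance $O(h)$ of $x$, the function $m+h^2\mathcal Lm/6$ is within $O(h^4)$ of a cubic whose first two derivatives at $x$ are $m'(x)+O(h^2)$ and $m''(x)$. Cubic interpolation therefore estimates $m'(x)$ and $m''(x)$ to within $O_p(h^2)$. Subtracting the resulting estimate of $h^2\mathcal Lm(x)/6$ from $\hat m(x)$ leaves error $O_p(h^4)$. ■

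## 4 Conclusion

In the periodic Gaussian setting of Theorem 6, the smallest exponent of $k$ that permits the rate $n^{-4/(d+8)}$ is exactly $d/(d+8)$. The estimator of Wang and Lee learns the design bias from the locations of the unlabelled points. This is optimal when $\kappa<\kappa_1$. With more points, the labelled design can be read from the pseudo-labels themselves.

The Gaussian construction relies on very precise pseudo-labels, and we have no efficient algorithm for it. The lower bound concerns the Gaussian kernel only. We leave open the logarithmic factor in the middle regime, and the sharp rate for a fixed compactly supported kernel with vanishing bandwidth.

## Appendix A. Lower Bound

We use the two-point method (Tsybakov, 2009, Chapter 2). If the laws of the observations under $(m_0,p_0)$ and $(m_1,p_1)$ are within total variation $1/2$, then the minimax error is at least $c|m_1(x)-m_0(x)|$.

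Take $p=1$, and compare $m=0$ with a bump of width $s=n^{-1/(d+8)}$ and height $cs^4$. This gives the classical bound $cn^{-4/(d+8)}$, even with access to all the data (Stone, 1980). We may therefore assume $k\le n^{d/(d+8)}$.

Take $x=0$ and put $\delta=k^{-1/d}$. For every admissible $h$, we prove the bound $c\min\{\omega,\delta^4\log^{-40}n\}$. All $o(1)$ terms are uniform in $h$.

### A.1 Conditioning

For $a\in\mathbb R^{k+1}$, put $f_a=\sum_{j=0}^ka_j\theta_h(u_j-\cdot)$. Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the empirical inner product and norm of the labelled design. Set

$$D_0=(\delta^{-1}+h^{-1})\log^4n,\qquad D_1=\lceil C_2D_0\rceil,$$

where $C_2$ is a large constant. Let $\Pi$ be the Fourier projection onto $\mathcal T_{D_1}$.

**Lemma 8** *Under (B3), with probability $1-o(1)$, every $a$ satisfies*

$$\|f_a\|_2\ge e^{-Ch^2D_0^2}|a|,\qquad\|f_a-\Pi f_a\|_\infty\le n^{-3}\|f_a\|_2,\qquad\|f_a\|_n\ge c\|f_a\|_2.$$

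**Proof** By union bounds, with probability $1-o(1)$ the $u_j$ are $n^{-3}$-separated and each has at most $\log n$ others within distance $\delta$. Choose $j$ with $|a_j|=|a|$. Put $M=\lceil1/\delta\rceil$, $r=\lceil\log^3n\rceil$ and $s(t)=\sum_b\sin^2\pi t_b$. Define

$$Q(t)=\prod_{b=1}^d\Big(\frac{\sin\pi M(t-u_j)_b}{M\sin\pi(t-u_j)_b}\Big)^{2r}\prod_{i\ne j:\ |u_i-u_j|\le\delta}\frac{s(t-u_i)}{s(u_j-u_i)}.$$

This polynomial has degree at most $D_0$. It equals $1$ at $u_j$ and vanishes at the neighbours of $u_j$. Its modulus is at most $e^{7\log^2n}$ everywhere, and at most $4^{-r}e^{7\log^2n}$ at distance greater than $\delta$ from $u_j$. By Parseval's identity and Cauchy–Schwarz,

$$\frac{|a|}2\le\Big|\sum_ia_iQ(u_i)\Big|\le e^{7\log^2n}\,e^{2\pi^2dh^2D_0^2}\,\|f_a\|_2.$$

Since $h^2D_0^2\ge\log^8n$, the first claim follows. The second follows, for large $C_2$, from $\|f_a-\Pi f_a\|_\infty\le n^{O(1)}e^{-\pi^2h^2D_1^2}|a|$. For the third, note that $(2D_1+1)^d\le n^{1-\eta/2}$ and apply Lemma 1(i) to $\Pi f_a$. ■

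### A.2 Large bandwidths

Suppose $h\ge\delta\log^{-6}n$, so that $D_1\le C\delta^{-1}\log^{10}n$. Let $\Phi$ be the product Fejér kernel of degree $D_1$, normalised by $\Phi(0)=1$. Take $p=1$, $m_0=0$ and

$$m_1(t)=cD_1^{-4}\cos(6\pi D_1t_1)\Phi(t).$$

Bernstein's derivative bound shows that $m_1$ satisfies (B3) for small $c$. It is orthogonal to $\mathcal T_{D_1}$, and $\|m_1\|_2^2\le CD_1^{-8-d}$.

Given all covariates, the observations depend only on the projection of the response vector onto $\{(f_a(x_i))_{i\le n}\}$. By Lemma 8, with probability $1-o(1)$ the conditional Kullback–Leibler divergence is at most

$$\frac n{2\sigma^2}\sup_{a\ne0}\frac{\langle m_1,f_a\rangle_n^2}{\|f_a\|_n^2}\le Cn\sum_{|\ell|\le D_1}|\langle m_1,e_\ell\rangle_n|^2+Cn^{-5}.$$

Each inner product in the sum is centred. The right side therefore has expectation at most $CD_1^d\|m_1\|_2^2+Cn^{-5}=o(1)$. This proves the bound $cD_1^{-4}\ge c\delta^4\log^{-40}n$.

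### A.3 Small bandwidths

From now on $h<\delta\log^{-6}n$. Put $\varrho=h\log^5n\le\delta/\log n$ and $N=nh^d$. Let $\gamma_h$ be the $N(0,h^2I)$ density on $\mathbb R^d$, and let $\mathbf e_1$ be the first unit vector. The Lipschitz kernel

$$K=\{\gamma_h-\gamma_h(\varrho\mathbf e_1)\}_+$$

is supported in a window of radius $\varrho$. It satisfies $\|K-\theta_h\|_\infty\le n^{O(1)}e^{-\log^{10}n/2}$.

Replacing $\theta_h$ by $K$ changes the law of the observations by $o(1)$ in total variation. Indeed, by Bernstein's tail bound, with probability $1-o(1)$ the density estimates at all $u_j$ lie in $[c,C]$ for both kernels. Given the covariates, both vectors of pseudo-labels are Gaussian. Their means and covariances differ by $O(e^{-\log^9n})$. By Lemma 8, the original covariance has smallest eigenvalue at least $e^{-C\log^8n}$. So the conditional Kullback–Leibler divergence tends to zero. We use $K$ below, with $0/0=0$.

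*The variance bound.* Take $p=1$ and $m_0=0$. Let $m_1$ be a smooth bump supported in $|t|\le c_1\delta$, with height $c_2\min\{\delta^4,N^{-1/2}\}$ at the origin. For small $c_1$, with probability at least $0.9$, no $u_j$ with $j\ge1$ lies within $2c_1\delta$ of the origin. On this event, given the covariates, their pseudo-labels have the same law under both hypotheses and are independent of $\hat m(0)$. The conditional variance of $\hat m(0)$ is at least $c/N$ with probability $1-o(1)$. For small $c_2$ we obtain the lower bound

$$c\min\{\delta^4,(nh^d)^{-1/2}\}.\tag{6}$$

If $h<n^{-1/(d+2)}$, then $(nh^d)^{-1/2}\ge\omega$ and we are done. So assume $nh^{d+2}\ge1$.

*The design bound.* Put

$$g=c_1\min\{k^{-1/(d+6)},\ \delta^2/\varrho\},$$

so that $h\le\varrho\le g\to0$. Let $\chi$ be smooth and supported in $(-1,1)^d$, with $\partial_1^2\chi(0)\ne0$. Let $m_0$ satisfy the derivative bounds in (B3) with $B/2$, and equal $b_0t_1$ on $|t|\le1/4$, where $b_0>0$ is fixed. Set

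$$p_0=1,\qquad p_1(t)=1+c_2g^3(\partial_1\chi)(t/g),\qquad m_1=m_0-b_0h^2\,\partial_1p_1/p_1.$$

Since $h\le g$, both pairs satisfy (B3) for small $c_2$. Moreover $|m_1(0)-m_0(0)|\asymp h^2g^2$.

The two pairs have almost the same population NW estimator. Gaussian integration by parts, as in Stein's identity, gives

$$\int_{\mathbb R^d}\gamma_h(u-t)\{(t_1-u_1)p_1(t)-h^2\partial_1p_1(t)\}\,dt=0.\tag{7}$$

The laws of the unlabelled samples differ in total variation by at most $C(kg^{d+6})^{1/2}\le Cc_1^{(d+6)/2}$. At this cost we may take the $u_j$ to be uniform under both hypotheses.

Call $u_j$ *near* if $|u_j|\le2g$, including $j=0$. The expected number of pairs of points within distance $2\varrho$, at least one of them near, is at most

$$C(1+kg^d)k\varrho^d\le Cc_1^d+o(1).$$

Outside an event of at most this probability, each near window is disjoint from every other window.

We now couple the labelled designs. The map $\Psi(t)=t+c_2g^4\chi(t/g)\mathbf e_1$ is a diffeomorphism with Jacobian determinant $p_1$. It preserves $[-g,g]^d$ and is the identity outside this cube. Draw $x_i^1$ from $p_1$ and put $x_i^0=\Psi(x_i^1)$, which is uniform.

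Condition on both designs and on unlabelled points whose near windows are disjoint as above. The pseudo-labels at points that are not near have the same joint law under both hypotheses. Those at near points are independent of them and of one another. Under hypothesis $a\in\{0,1\}$, at a near point $u$,

$$\hat m(u)-b_0u_1\sim N\Big(\frac{R_a}{S_a},\frac{\sigma^2V_a}{NS_a^2}\Big),$$

where $u_1$ denotes the first coordinate of $u$, and

$$S_a=\frac1n\sum_iK(u-x_i^a),\qquad V_a=\frac{h^d}n\sum_iK(u-x_i^a)^2,$$

$$R_a=\frac1n\sum_iK(u-x_i^a)\{m_a(x_i^a)-b_0u_1\}.$$

Integration along the first coordinate gives $\|f\circ\Psi-f\|_2\le Cg^4\|\partial_1f\|_2$ for Lipschitz $f$. Apply this to $K(u-\cdot)$ and $h^dK(u-\cdot)^2$. Since $|p_1-1|\le Cg^3$,

$$\mathbf E(S_1-S_0)^2+\mathbf E(V_1-V_0)^2\le C\Big(g^6+\frac{g^8}{nh^{d+2}}\Big)\le Cg^6.$$

Next apply it to $f(t)=K(u-t)(t_1-u_1)$, for which $\|\partial_1f\|_2^2\le Ch^{-d}$. We also have $|m_1-m_0|\le Cg^4$. Symmetry gives $\mathbf ER_0=0$, and (7) gives $\mathbf ER_1=O(e^{-\log^9n})$. Therefore

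$$N\,\mathbf E(R_1-R_0)^2\le Cg^8.$$

The variance of $R_0$ is $O(h^2/N)$ and its summands are $O(h^{1-d})$. By Bernstein's tail bound, with probability $1-o(1)$ we have $S_a,V_a\in[c,C]$ and $|R_0|\le N^{-1/2}$ at all near points. On this event, the divergence between the two normal laws at $u$ is at most

$$C\{N(R_1-R_0)^2+(S_1-S_0)^2+(V_1-V_0)^2\}.$$

The sum of these bounds over the near points has expectation at most $C(1+kg^d)g^6\le Cc_1^{d+6}+o(1)$.

By Pinsker's inequality and convexity of total variation, the two laws of the observations are within $1/2$ for small $c_1$. This gives the lower bound

$$ch^2g^2\ge c\min\{h^2k^{-2/(d+6)},\ \delta^4\log^{-10}n\}.\tag{8}$$

Finally,

$$\max\{(nh^d)^{-1/2},\,h^2k^{-2/(d+6)}\}\ge\{(nh^d)^{-1/2}\}^{4/(d+4)}\{h^2k^{-2/(d+6)}\}^{d/(d+4)}=\omega.$$

Combining (6), (8) and Section A.2 proves the lower bound in Theorem 6. ■

## References

D. Barzilai, Y. Margalit, E. Gronich, G. Yehudai, M. Galun, and R. Basri. Querying kernel methods suffices for reconstructing their training data. arXiv:2505.19019, 2025.

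H. Dang, P. Patil, and A. Rinaldo. Prediction-only distillation in linear and logistic regression. arXiv:2607.15450, 2026.

M. Di Marzio and C. C. Taylor. On boosting kernel regression. *Journal of Statistical Planning and Inference*, 138:2483–2498, 2008.

L. Hörmander. Generators for some rings of analytic functions. *Bulletin of the American Mathematical Society*, 73:943–949, 1967.

D.-H. Lee. Pseudo-label: The simple and efficient semi-supervised learning method for deep neural networks. In *ICML Workshop on Challenges in Representation Learning*, 2013.

Y. Li, K. Lee, and Y. Bresler. Identifiability and stability in blind deconvolution under minimal assumptions. arXiv:1507.01308, 2015.

F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 5(4):3–66, 1993.

B. U. Park, Y. K. Lee, and S. Ha. $L_2$ boosting in kernel regression. *Bernoulli*, 15:599–613, 2009.

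C. J. Stone. Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 8:1348–1360, 1980.

F. Tramèr, F. Zhang, A. Juels, M. K. Reiter, and T. Ristenpart. Stealing machine learning models via prediction APIs. arXiv:1609.02943, 2016.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

J. Wang and S. Lee. Semi-supervised learning based on kernel regression. Manuscript, The University of Hong Kong.

L. Wasserman and J. Lafferty. Statistical analysis of semi-supervised regression. In *Advances in Neural Information Processing Systems*, volume 20, 2007.

D. Wu, L. Chen, T. Misiakiewicz, and M. Mondelli. Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691, 2026.

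G. Xu, H. Liu, L. Tong, and T. Kailath. A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing*, 43:2982–2993, 1995.
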